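# Limits of Reduction Tests for the Prize-Collecting Steiner Problem on Random Instances

Claude

*Autonomous unpublished manuscript*

**Abstract**

This article counts the edges that survive reduction tests for the Prize-Collecting Steiner Problem on complete graphs with independent exponential costs of mean $n$ and independent, identically distributed, bounded profits. Outside boundary cases, Uchoa's bottleneck distance test leaves in expectation either $O(n)$ edges or an explicit multiple of $n\ln n$. We prove a lower bound for every test whose deletions stay valid when the profits of all but $n^{o(1)}$ vertices are raised, and we match it within a factor $1+\varepsilon$ in polynomial time. When all profits equal $p$, the bottleneck test reaches a linear number of edges above the threshold $p=1/e$. The new test lowers the threshold to $1/4$, and no test in the class lowers it further.

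**keywords** Steiner Problem, Preprocessing, Lower Bounds, Probabilistic Analysis

## 1 Introduction

An instance of the *Prize-Collecting Steiner Problem* (PCSP) is a connected graph $G=(V,E)$ with positive edge costs $c$ and non-negative vertex profits $p$. The *worth* of a subtree $R$ is $p(R)-c(R)$, the profit of its vertices minus the cost of its edges. One seeks a subtree of maximum worth. Vertices of positive profit are called terminals.

Exact algorithms for this problem start by deleting edges with reduction tests. Uchoa [14] extended the bottleneck Steiner distance of Duin and Volgenant [7] to the PCSP and showed that the extension is NP-hard to compute. His code only examined paths with at most two terminals, in the expectation that little would be lost. Rehfeldt and Koch [13] strengthened the distance by allowing walks that repeat non-terminals. When all profits are positive, their distance coincides with Uchoa's. Tests with expansion [15, 12] gain further power by examining the possible continuations of a solution near an edge.

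Those works compare tests by dominance and by experiment. They do not say how many edges a test leaves, or how many a better test would have to leave. For standard distances on a complete graph with random costs, the answer is classical: about $\frac12 n\ln n$ edges remain (see [9, 10]). We know of no corresponding result for tests that use profits.

This article gives such results for complete graphs with independent exponential costs of mean $n$ and independent, identically distributed, bounded profits. The profit distribution determines two explicit numbers $\sigma\le\tau$, which may be infinite. Apart from boundary cases, the expected number of surviving edges behaves as follows.

- With exact bottleneck distances, it is asymptotic to $n\ln n/(2\sigma)$ if $\sigma<\infty$, and it is $O(n)$ otherwise.
- If only $o(\ln n)$ terminals per path are used, it is at least $(\frac12-o(1))\,n\ln n$, whatever the profit distribution. To first order, the two-terminal heuristic gains nothing over standard distances.
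- If $\tau<\infty$, it is at least $(1-o(1))\,n\ln n/(2\tau)$ for every test whose deletions stay valid when the profits outside some set of $n^{o(1)}$ vertices are raised. The set may depend on the edge, and the running time is unrestricted.
- A new polynomial-time test comes within a factor $1+\varepsilon$ of that bound, and leaves $O(n)$ edges if $\tau=\infty$.

The closest probabilistic work is by Aldous, on paths [2] and trees [1] of small average cost in the same random graph. The constant $1/e$ appears there for paths. The recursion in Section 3 is his recursion for trees (see also [3, Section 7.2]), whose critical point for constant profits he estimated numerically at about $0.26$. We need an exponential moment of its solution. Lemma 1 obtains it by a calculation in the spirit of those for a spin glass recursion [6] and for parking on trees [8]. We also borrow the splitting argument of van den Berg and Kesten [4] and the embedded branching process used by Biggins [5]. These are tools; the contribution of this article is the edge counts and the optimal test.

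## 2 Reduction tests and their scope

Fix an edge $(u,v)$ and let $G^-$ be $G$ without it. The edge is *redundant* if some optimal solution avoids it. For a simple path $P$, let $SD(P)$ be the maximum, over the subpaths of $P$, of the cost of the subpath minus the profit of its interior vertices. Define

$$B^-(u,v)=\min\{SD(P)\mid P \text{ is a simple } u\text{–}v \text{ path in } G^-\}.$$

**Test 1 Special distance (SD)** [14] - *If $B^-(u,v)\le c(u,v)$, then $(u,v)$ is redundant.*

Deleting edges cannot decrease $B^-$. So an edge that fails this test in $G$ survives any number of its applications.

Let SD-$\ell$ be the weaker test in which each path may count the profits of at most $\ell$ vertices. The heuristic distance in [14] deletes no more than SD-2 does.

Our test lets a path collect profit from side branches. A *chain* for $(u,v)$ is a sequence of trees $H_1,\dots,H_r$ in $G^-$, with $u\in H_1$, $v\in H_r$ and consecutive trees sharing a vertex, together with pairwise disjoint sets $A_l\subseteq V(H_l)$. Its *value* is

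$$\max_{1\le i\le j\le r}\Big(\sum_{i\le l\le j}c(H_l)-\sum_{i<l<j}p(A_l)\Big).$$

**Test 2 Chain (CH)** - *If $(u,v)$ has a chain of value less than $c(u,v)$, then $(u,v)$ belongs to no optimal solution.*

**Theorem 1** *Test CH is valid for the PCSP.*

**Proof:** Let $R$ be a solution containing $(u,v)$. Removing this edge splits $R$ into $R_u\ni u$ and $R_v\ni v$. Let $j$ be the first index such that $H_j$ meets $R_v$, and let $i\le j$ be the last index such that $H_i$ meets $R_u$. The trees $H_l$ with $i<l<j$ are disjoint from $R$. The union of $R_u,R_v,H_i,\dots,H_j$ is connected. A spanning tree of it contains all vertices of $R$, collects the sets $A_l$ for $i<l<j$ as well, and costs at most $c(R)-c(u,v)+\sum_{l=i}^j c(H_l)$. Its worth therefore exceeds that of $R$. ∎

All edges found by CH can thus be deleted together. If the $H_l$ are consecutive segments of a simple $u$–$v$ path $P$, then $SD(P)$ is at most the value of the chain. Indeed, a subpath with first edge in $H_i$ and last edge in $H_j$ has all intermediate segments in its interior.

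We now describe the tests to which the general lower bound applies. An edge is *$s$-removable* if there is a set $S$ of at most $s$ vertices such that the edge is redundant in every instance obtained by raising profits outside $S$.

This captures exchange arguments. Suppose that every solution $R$ using the edge can be replaced by a solution $R'$ that avoids it, has at least the same worth, and satisfies $V(R)\setminus V(R')\subseteq S$. Raising profits outside $S$ helps $R'$ at least as much as $R$, so the edge is $|S|$-removable. The proofs of SD, of CH and of the walk-based test in [13] never drop a vertex, so those tests delete only $0$-removable edges. A nonempty $S$ accommodates arguments that drop some examined vertices, as expansion does.

If edges are deleted one after another, each being removable in the current graph, then all are removable in $G$ using the union of their sets $S$. In particular, any number of rounds with $s=0$ is covered. Tests based on global bounds for the optimum are not covered, and we do not consider contractions or vertex eliminations.

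## 3 Random instances

From now on, $G$ is the complete graph on $n$ vertices and the costs are exponential with mean $n$. The profits are copies of a bounded random variable $\pi\ge0$ whose law does not depend on $n$. All these variables are independent. The cheapest edge at a vertex has mean cost about 1, so profits and the costs of cheap edges are on the same scale.

For $\theta>0$, put

$$M(\theta)=\mathbb E e^{\theta\pi},\qquad \eta(\theta)=\frac{\theta-1}{\theta^2}-\frac{M'(\theta)}{M(\theta)},$$

and, with $\min\emptyset=\infty$, define the *exponents*

$$\sigma=\min\{\theta\mid M(\theta)\le\theta\},\qquad \tau=\min\{\theta\mid \eta(\theta)\ge0\}. \tag{1}$$

Both are at least 1. We call $\sigma$ or $\tau$ *strict* if its defining inequality is strict for some $\theta$. The boundary cases are those in which an exponent is finite but not strict.

The *Poisson tree* is the infinite rooted tree in which the costs of the edges from each vertex to its children form a Poisson process of rate 1 on $(0,\infty)$. These processes are independent, and the vertices have independent profits with the law of $\pi$. We treat SD and CH together by working in two modes.

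- In *path mode*, $X_d$ is the profit of the root, for every $d\ge0$.
- In *tree mode*, $X_d$ is the maximum worth of a finite subtree that contains the root and has depth at most $d$.

In both modes $X_d$ is non-negative and increases to a limit $X$. Put

$$\Phi_d(\theta)=\mathbb E e^{\theta X_d},\qquad m_d(\theta)=\frac{\Phi_d(\theta)}{\theta},\qquad m(\theta)=\frac{\mathbb E e^{\theta X}}{\theta}=\lim_d m_d(\theta).$$

The functions $m_d$ and $m$ are convex.

In tree mode, $X_0=\pi$, and $X_{d+1}$ has the law of $\pi+\sum_i(X_d^{(i)}-\xi_i)^+$. Here the $\xi_i$ are the Poisson points and the $X_d^{(i)}$ are independent copies of $X_d$. The exponential formula for Poisson processes [11] gives

$$\ln\Phi_{d+1}(\theta)=\ln M(\theta)+\mathbb E\int_0^\infty\big(e^{\theta(X_d-z)^+}-1\big)\,dz=\ln M(\theta)+\frac{\Phi_d(\theta)-1}{\theta}-\mathbb EX_d. \tag{2}$$

By induction, every $\Phi_d$ is finite and smooth. The set $\{m\le1\}=\bigcap_d\{m_d\le1\}$ is a closed subset of $[1,\infty)$. Let $\theta^*$ be its minimum, or $\infty$ if it is empty.

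**Lemma 1** *We have $\theta^*=\sigma$ in path mode and $\theta^*=\tau$ in tree mode. If this exponent is strict, there are $\theta$ arbitrarily close to $\theta^*$ with $m(\theta)<1$.*

**Proof:** In path mode, $\theta^*=\sigma$ by definition. In tree mode, fix $\theta$ with $\eta(\theta)\ge0$ and put $\gamma_d=1/\theta-\Phi_d'(\theta)/\Phi_d(\theta)$, so that $\gamma_d\le1/\theta$. Differentiating (2) gives

$$\gamma_{d+1}=\eta(\theta)+m_d(\theta)\,\gamma_d,\qquad \gamma_0=\eta(\theta)+\theta^{-2}.$$

Hence all $\gamma_d$ are positive. If $m(\theta)>1$, they eventually grow geometrically, which is impossible. So $m(\theta)\le1$, and $\theta^*\le\tau$. If moreover $\eta(\theta)>0$, then $m(\theta)=1$ would give $\gamma_{d+1}-\gamma_d\to\eta(\theta)$, which is also impossible. In that case $m(\theta)<1$.

Conversely, suppose that $\theta^*<\infty$. For $\theta<\theta^*$ we have $1<m(\theta)\le\theta^*/\theta$. Letting $d\to\infty$ in (2) gives

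$$m(\theta)-1-\ln m(\theta)=f(\theta),\qquad\text{where } f(\theta)=\ln\theta+\frac1\theta-\ln M(\theta)+\mathbb EX-1.$$

The left side lies between $0$ and $(m(\theta)-1)^2/2$. Thus $f(\theta)=O((\theta^*-\theta)^2)$ as $\theta\uparrow\theta^*$. Since $f$ is smooth on $(0,\infty)$ and $f'=\eta$, we get $\eta(\theta^*)=0$. Therefore $\tau\le\theta^*$.

In either mode, strictness provides a point at which $m<1$. The last assertion follows from convexity and $m(\theta^*)\le1$. ∎

## 4 Lower bounds

Let $W$ be the minimum of $c(H)-p(H)$ over the simple $u$–$v$ paths $H$ of $G^-$ in path mode, and over all trees $H$ of $G^-$ containing $u$ and $v$ in tree mode. It is independent of $c(u,v)$.

**Lemma 2** *If the exponent $\theta^*$ is strict and $\beta<1/\theta^*$, then $\Pr(W\le\beta\ln n)\to0$.*

**Proof:** Fix a simple $u$–$v$ path $P$ with $k$ edges. In path mode, let $F(P)=p(P)$. In tree mode, let $F(P)$ be the maximum of $p(H)-c(H)+c(P)$ over all trees $H\supseteq P$. In both modes $F(P)$ is independent of the costs on $P$. We claim that it is stochastically at most a sum of $k+1$ independent copies of $X$. Only tree mode needs a proof.

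Form a rooted forest whose nodes are the simple paths that start on $P$ and never return to it. The parent of a node is obtained by deleting its last vertex, so the roots are the vertices of $P$. Regard each node as a copy of its last vertex, and the link to its parent as a copy of its last edge. Every tree $H\supseteq P$ lifts to a subforest that contains the roots and uses at most one copy of each vertex and edge. If copies inherit the original profits and costs, $F(P)$ is the maximum worth of such a lift.

Now take the vertices and edges of $G$ one at a time, and give their copies independent profits or costs. Consider one step and condition on all other variables. The maximum has the form

$$\max\{a_0,\ a_1+Y_1,\ \dots,\ a_j+Y_j\},$$

where $Y_i$ is the profit, or minus the cost, of the $i$-th copy, and the $a_i$ are constants, possibly $-\infty$. Let $a_1$ be the largest of $a_1,\dots,a_j$. Before the step, all $Y_i$ are equal and the maximum is $\max\{a_0,a_1+Y_1\}$. After the step, it is at least this quantity. So each step increases the maximum stochastically.

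At the end, the forest consists of $k+1$ independent trees in which every node has at most $n$ children. An exponential cost of mean $n$ is the first point of a Poisson process of rate $1/n$, and $n$ such processes superpose to rate 1. Hence these trees embed in independent Poisson trees, which proves the claim.

By Lemma 1, choose $\theta$ with $m=m(\theta)<1$ and $\beta\theta<1$. There are at most $n^{k-1}$ paths with $k$ edges, and each cost satisfies $\mathbb Ee^{-\theta c}\le1/(n\theta)$. Since $W\ge\min_P(c(P)-F(P))$, Markov's inequality gives

$$\Pr(W\le\beta\ln n)\le n^{\beta\theta}\sum_{k\ge1}n^{k-1}(n\theta)^{-k}(\theta m)^{k+1}=O(n^{\beta\theta-1}).\qquad∎$$

We will use the following count. Suppose that $(u,v)$ survives whenever $c(u,v)\le\beta\ln n$ and an event occurs that is independent of $c(u,v)$ and has probability $1-o(1)$. Then, by symmetry, the expected number of surviving edges is at least

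$$\binom n2\big(1-e^{-\beta\ln n/n}\big)(1-o(1))=(\beta-o(1))\,\frac{n\ln n}{2}. \tag{3}$$

**Theorem 2** *(a) If $\sigma$ is strict, test SD leaves at least $(1-o(1))\,n\ln n/(2\sigma)$ edges in expectation.*

*(b) For any bounded $\pi$ and any $\ell=o(\ln n)$, test SD-$\ell$ leaves at least $(1-o(1))\,n\ln n/2$ edges in expectation.*

**Proof:** Since $SD(P)\ge c(P)-p(P)$, we have $B^-(u,v)\ge W$ in path mode. Part (a) follows from Lemma 2 and (3), letting $\beta\uparrow1/\sigma$.

For (b), the distance used by SD-$\ell$ is at least the standard $u$–$v$ distance in $G^-$ minus $O(\ell)$. That standard distance is $W$ for zero profits, in which case $\sigma=1$ is strict. Apply Lemma 2 and (3) with $\beta\uparrow1$. ∎

**Theorem 3** *Suppose that $\tau$ is strict. Let $0\le\alpha<1/4$ and $s\le n^{\alpha+o(1)}$. The expected number of edges that are not $s$-removable is at least*

$$\Big(\frac1\tau-4\alpha-o(1)\Big)\frac{n\ln n}{2}.$$

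**Proof:** Work in tree mode. Let $\Delta$ be the least radius such that, in $G^-$, each of $u$ and $v$ has at least $s+1$ vertices within standard distance $\Delta$, counting itself. We first show that

$$(u,v)\text{ is } s\text{-removable}\quad\Longrightarrow\quad W\le c(u,v)+4\Delta. \tag{4}$$

Let $S$ be the set in the definition of removability. Choose $u',v'\notin S$ joined to $u$ and $v$, respectively, by paths $P_u$ and $P_v$ in $G^-$ of cost at most $\Delta$. Raise the profits of $u'$ and $v'$ until every optimal solution contains both. Some optimal solution $R$ then avoids $(u,v)$.

Compare $R$ with a spanning tree of $P_u\cup\{(u,v)\}\cup P_v$. Both collect all the added profit. So the worth of $R$ under the original profits is at least $-c(u,v)-2\Delta$. A spanning tree of $R\cup P_u\cup P_v$ lies in $G^-$, contains $u$ and $v$, and has worth at least $-c(u,v)-4\Delta$. This proves (4).

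To bound $\Delta$, run Dijkstra's algorithm from $u$ in $G-v$. By the lack of memory of the exponential law, the successive distance increments are independent exponentials with means $n/(j(n-1-j))$, for $j=1,2,\dots$. The sum of the first $s$ increments has mean at most $(\alpha+o(1))\ln n$ and bounded variance. The same holds from $v$. Thus, for any fixed $\varepsilon>0$, we have $\Delta\le(\alpha+\varepsilon)\ln n$ with probability $1-o(1)$.

By Lemma 2, also $W>(1/\tau-\varepsilon)\ln n$ with probability $1-o(1)$. Both events are independent of $c(u,v)$. When they occur, (4) shows that the edge is not $s$-removable if $c(u,v)\le(1/\tau-4\alpha-5\varepsilon)\ln n$. Apply (3) and let $\varepsilon\to0$. ∎

## 5 Matching the lower bounds

We build chains from trees of bounded size. Consider a rooted tree with costs and profits, an integer $k$ and a number $a\ge0$. A *block* for a vertex $y$ at depth $k$ is a finite subtree $H$ of depth at most $k$ that contains the root $x$ and $y$, and satisfies

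$$c(H)-p(V(H)\setminus\{x\})\le a.$$

In path mode, $H$ must be the $x$–$y$ path. A vertex that has a block is an *end*. Let $N$ be the number of ends in the Poisson tree.

**Lemma 3** *If $0<t<\theta^*<\infty$, there are $k$ and $a\ge0$ with $\mathbb EN>e^{ta}$. If $\theta^*=\infty$, there is $k$ such that $\mathbb EN>1$ for $a=0$.*

**Proof:** We first arrange that $m_d(t)>1$ and $m_d'(t)\le0$ for some $d$. In the first case, $m_d(t)>1\ge m_d(\theta^*)$ for large $d$, and convexity gives $m_d'(t)<0$.

In the second case, $\pi$ is not almost surely zero, so $m_d(\theta)\to\infty$ as $\theta\to0$ and as $\theta\to\infty$. The sets $\{m_d\le1\}$ are compact and nested, with empty intersection. Hence one of them is empty. Take that $d$ and let $t$ minimize $m_d$.

Put $\mu=\Phi_d'(t)/\Phi_d(t)$ and $a=k(1/t-\mu)$. Since $1/t-\mu=-m_d'(t)/m_d(t)$, we have $a\ge0$, with $a=0$ in the second case.

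By the Mecke formula [11], $\mathbb EN$ is the integral over $z\in(0,\infty)^k$ of the probability that $y$ is an end in the following tree: a path from the root to $y$ with costs $z_1,\dots,z_k$, with an independent Poisson tree rooted at each of its vertices. At each path vertex of depth $1,\dots,k-d$, use a subtree of the attached tree that attains $X_d$. Together with the path, these form a block as soon as $\sum z_i\le a+Y$, where $Y$ is a sum of $k-d$ independent copies of $X_d$. Hence

$$\mathbb EN\ge \mathbb E\,(a+Y)^k/k!\,.$$

Reweight the law of each summand by $e^{tX_d}/\Phi_d(t)$. The summands then have mean $\mu$ and finite variance, so $|Y-k\mu|\le k^{2/3}$ with probability tending to 1 as $k\to\infty$. Under the original law, this event therefore has probability at least $\Phi_d(t)^ke^{-tk\mu-o(k)}$. On it, $a+Y\ge k/t-k^{2/3}$. Stirling's formula gives

$$\mathbb EN\ge (e/t)^k\,\Phi_d(t)^k\,e^{-tk\mu-o(k)}=m_d(t)^k\,e^{ta-o(k)},$$

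which exceeds $e^{ta}$ for large $k$. ∎

**Theorem 4** *Fix the law of $\pi$ and $\varepsilon>0$. There is an $O(n^4)$ algorithm that, on any instance, deletes only edges satisfying test CH. On the random instance, the expected number of edges it leaves is at most*

$$(1+\varepsilon)\frac{n\ln n}{2\tau}+O(n)\quad\text{if }\tau<\infty,\qquad\qquad O(n)\quad\text{if }\tau=\infty.$$

*There is also such an algorithm, with $\sigma$ in place of $\tau$, that deletes only edges with $B^-(u,v)<c(u,v)$.*

**Proof:** Use tree mode for the first statement and path mode for the second.

*Parameters.* If $\theta^*<\infty$, choose $t\in(0,\theta^*)$ and $\delta\in(0,1/2)$ with $(1+2\delta)/t\le(1+\varepsilon)/\theta^*$. Otherwise take $t=1$ and $\delta=1/4$. Take $k$ and $a$ from Lemma 3.

Let $N_{L,D}$ be the number of ends in the part of the Poisson tree reached from the root by at most $k$ edges, each of cost at most $L$. Set it to zero if that part has more than $D$ vertices. By monotone convergence, we can fix $L$ and $D$ with $\mathbb EN_{L,D}>e^{ta}$. Let $N'$ equal $N_{L,D}$ with probability $1-\zeta$ and zero otherwise, where $\zeta>0$ is so small that $\lambda=\mathbb EN'>e^{ta}\ge1$. Put

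$$K=\lceil n^{1/2+\delta}\rceil,\qquad g=\lceil\ln(2K)/\ln\lambda\rceil,\qquad b=1+2ga+2DL.$$

*The search.* Edges of cost at most $b$ are kept. For any other edge $(u,v)$, put $h=\min\{n,(c(u,v)-b)/3\}$ and mark $u$ and $v$ as discovered.

To *scan* a vertex is to examine its edges to undiscovered vertices in a fixed order, discovering those reached within a given cost limit. A *probe* from $x$ is a breadth-first search to depth $k$ by such scans, with limit $L$. Vertices at depth $k$ are not scanned. If the probe tree exceeds $D$ vertices, the probe stops at once and returns nothing. Otherwise it returns the ends of its tree, each with a block, found by enumeration.

Scan $u$ with limit $h$, stopping if $K$ vertices are found. The vertices found form generation 0. The search from $u$ succeeds as soon as a generation has at least $K$ members. Until then, probe from every member of the current generation, and let the returned ends form the next one. Give up if generation $g$ is still too small.

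Do the same from $v$, keeping all marks. If both searches succeed, look for an edge of cost at most 1 between their last generations. If there is one, delete $(u,v)$.

Only $O(Kg)=o(n)$ vertices are discovered. The work per edge is thus $O(n^2)$.

*Validity.* A deletion yields a chain in $G^-$. It consists of an edge at $u$, at most $g$ blocks, the joining edge, at most $g$ blocks in reverse order, and an edge at $v$. Let $A_l$ be the set of non-root vertices for a block, and the empty set for the three single edges. These sets are disjoint, because they were discovered in different probes.

In any term of the value of the chain, the single edges contribute at most $2h+1$. A block contributes at most $DL$ if it is first or last in that term, and at most $a$ otherwise. So the value is at most $2h+b<c(u,v)$. In path mode the chain is a simple path, and $B^-(u,v)<c(u,v)$ follows from Section 2.

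*Probability of success.* Condition on $c(u,v)$. No vertex is scanned twice, so each scan examines fresh costs and discovers vertices with fresh profits. Given the past, a scan with limit $L$ has $n-o(n)$ candidates, each within the limit with probability $1-e^{-L/n}$. Its outcome converges in total variation, uniformly in the past, to the Poisson offspring law restricted to $[0,L]$.

A probe makes at most $D$ scans. The law of the number of ends it returns therefore converges uniformly to that of the bounded variable $N_{L,D}$. For large $n$, it stochastically dominates $N'$. Until the search stops, its generations thus dominate those of a Galton–Watson process with offspring law $N'$.

Let $Z_g$ be the size of generation $g$ of this process, started from one ancestor. Then $\mathbb EZ_g=\lambda^g\ge2K$ and $\mathbb EZ_g^2=O(\lambda^{2g})$. By the Paley–Zygmund inequality, $\Pr(Z_g\ge K)\ge q$ for a constant $q>0$.

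At least $n/2$ vertices are candidates for generation 0. Each is within the limit $h$ with probability $1-e^{-h/n}\ge h/(2n)$. So each of the two searches fails with probability at most

$$\big(1-qh/(2n)\big)^{n/2}\le e^{-qh/4}.$$

The members of the last generations have not been scanned, so the edges between them are unexamined. All of these edges cost more than 1 with probability at most $e^{-K^2/n}\le\exp(-n^{2\delta})$.

*Counting.* The density of $c(u,v)$ is at most $1/n$. Hence the edge survives with probability at most

$$\frac bn+\frac2n\int_b^\infty e^{-q(x-b)/12}\,dx+2e^{-qn/4}+\exp(-n^{2\delta})=\frac{b+O(1)}{n}.$$

The expected number of surviving edges is at most $nb/2+O(n)$. If $\theta^*=\infty$, then $a=0$ and $b=O(1)$. Otherwise $a/\ln\lambda<1/t$, so

$$b\le\frac{(1+2\delta)\ln n}{t}+O(1)\le\frac{(1+\varepsilon)\ln n}{\theta^*}+O(1).$$

Lemma 1 identifies $\theta^*$ in each mode. ∎

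## 6 Comparison of the tests

By Theorems 2 and 4, test SD leaves $(1+o(1))\,n\ln n/(2\sigma)$ edges in expectation when $\sigma$ is strict. By Theorems 3 and 4, when $\tau$ is strict and $s\le n^{o(1)}$, the expected number of edges that are not $s$-removable is $(1+o(1))\,n\ln n/(2\tau)$. The linear bounds also have the right order for $s=0$, since sufficiently high profits force all edges of the minimum spanning tree into the solution.

Since $X\ge\pi$, we have $\sigma\le\tau$. Moreover, a finite $\tau$ is at most 2, because $(\theta-1)/\theta^2$ is largest at $\theta=2$ and $M'/M$ is non-decreasing. Outside the boundary case, this gives a dichotomy for every bounded profit law. Either CH leaves $O(n)$ edges, or every test in our class leaves at least about half as many edges as standard distances do.

**Corollary 1** *Let every vertex have profit $p>0$, and count surviving edges in expectation.*

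*(a) For $p>1/e$, test SD leaves $O(n)$ edges. For $p<1/e$, it leaves $(1+o(1))\,n\ln n/(2\sigma)$ edges, where $\sigma$ is the smaller root of $e^{p\theta}=\theta$. The same holds for the walk-based test of [13].*

*(b) For $p>1/4$, test CH leaves $O(n)$ edges. For $p<1/4$ and $s\le n^{o(1)}$, the number of edges that are not $s$-removable is*

$$\Big(\frac{1+\sqrt{1-4p}}{4}+o(1)\Big)\,n\ln n .$$

**Proof:** The inequalities in (1) become $p\le(\ln\theta)/\theta$ and $p\le(\theta-1)/\theta^2$. Their right sides have maxima $1/e$ and $1/4$. For $p<1/4$ we get $1/\tau=(1+\sqrt{1-4p})/2$. All vertices are terminals, so the distance of [13] equals Uchoa's. Apply Theorems 2–4. ∎

Table 1 evaluates these formulas.

| Profit $p$ | Standard distances | Exact SD | Best possible for $s\le n^{o(1)}$ |
|---|---|---|---|
| 0.10 | 0.500 | 0.447 | 0.444 |
| 0.20 | 0.500 | 0.386 | 0.362 |
| 0.24 | 0.500 | 0.357 | 0.300 |
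| 0.35 | 0.500 | 0.244 | $O(n)$ edges |
| 0.40 | 0.500 | $O(n)$ edges | $O(n)$ edges |

Table 1: Coefficient of $n\ln n$ in the expected number of surviving edges.

When terminals are rare and valuable, the thresholds of SD and CH differ by an unbounded factor in the density of terminals.

**Corollary 2** *Let each vertex have profit $p>2$ with probability $\rho$, and profit zero otherwise. If*

$$2e^{-p-1}/p^2\le\rho\le e^{-p-1}/p,$$

*then in expectation SD leaves $\Theta(n\ln n)$ edges and CH leaves $O(n)$.*

**Proof:** We have $M(1+1/p)=1-\rho+\rho e^{p+1}<1+1/p$, so $\sigma$ is strict.

For $\theta\le1$, clearly $\eta(\theta)<0$. For $\theta=1+x>1$, put $z=\rho e^{\theta p}$. From $e^{xp}\ge e\,xp$ we get $pz/2\ge x$. Hence

$$\frac{M'(\theta)}{M(\theta)}>\frac{pz}{1+z}\ge\min\{p/2,\,x\}\ge\frac{x}{(1+x)^2}.$$

So $\eta<0$ everywhere, and $\tau=\infty$. ∎

These results are asymptotic, and the constants in the search of Section 5 may be large. We report no experiments, and the lower bounds do not cover the boundary cases, such as $p=1/e$ in Theorem 2(a) and $p=1/4$ in Theorem 3. On large random instances, any first-order gain of bottleneck distances over standard distances requires paths with $\Omega(\ln n)$ terminals. Side branches give a further gain, and to first order no test in the class of Theorem 3 with $s\le n^{o(1)}$ gains more.
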